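\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[text={5.8in,8.4in},centering]{geometry}

\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\si}{\sigma}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\LD}{L_\Delta}
\newcommand{\MD}{M_\Delta}

\theoremstyle{definition}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{ass}[thm]{Assumption}
\newtheorem{rem}[thm]{Remark}

\begin{document}

\title[Absolute continuity for guided proposals]{A short proof of absolute
continuity for elliptic and hypo-elliptic guided proposals}
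\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Consider a diffusion $X$, possibly hypo-elliptic, that is conditioned on the
value of $LX_T$ for a matrix $L$. Bierkens, van der Meulen and Schauer showed
that the conditioned process has an explicit density with respect to a guided
proposal. We give a short proof of their theorem. It\^o's formula for the
logarithm of the Gaussian guiding function yields an integrable majorant for the
importance weights, so that the limit at time $T$ can be taken by dominated
convergence. Two hypotheses of the original theorem turn out to be unnecessary,
one of which is a Gaussian upper bound on the transition densities of $X$.
\end{abstract}

\maketitle

\section{Introduction}

Consider the solution in $\RR^d$ of the stochastic differential equation
\begin{equation}\label{eq:sde}
\dd X_t=b(t,X_t)\dd t+\si(t,X_t)\dd W_t,\qquad X_0=x_0,\qquad t\in[0,T],
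\end{equation}
driven by a standard Wiener process $W$ in $\RR^{d'}$. The matrix $a=\si\si'$ may
be singular. Given an $m\times d$ matrix $L$ of rank $m$ and $v\in\RR^m$, let
$X^\star$ be the process $X$ conditioned on $LX_T=v$. Its drift is
$b+a\nabla\log\rho$, where $\rho(t,x)$ is the likelihood of the observation given
$X_t=x$. This function is rarely known. The \emph{guided proposal} $X^\circ$ uses
in its place the likelihood $\tilde\rho$ in a linear model, and can be simulated.
Its use is justified by Theorem 2.14 of \citet{BMS}, which states that the laws
of the two processes on $[0,T]$ are related by
\begin{equation}\label{eq:main}
\frac{\dd\PP^\star_T}{\dd\PP^\circ_T}(X^\circ)
=\frac{\tilde\rho(0,x_0)}{\rho(0,x_0)}\,\Psi_T(X^\circ),
\qquad
\Psi_t(X^\circ)=\exp\left(\int_0^t\G(s,X^\circ_s)\dd s\right),
\end{equation}
with an explicit function $\G$. Before time $T$ the laws can be compared by
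Girsanov's theorem. The difficulty is at $T$, where both drifts and $\G$ are
singular. The purpose of this paper is to give a simple way of passing to the
limit $t\uparrow T$.

\subsection{Literature review}
\citet{DH} proved absolute continuity for proposals that are pulled to the
endpoint by the drift of a Brownian bridge. Guided proposals, and formula
\eqref{eq:main} for uniformly elliptic diffusions with $L=I$, are due to
\citet{SMZ}. \citet{BMS} extended the formula to partial observations and
hypo-elliptic models.

The closest later work is \citet{CMS}, who give a criterion for general Markov
processes and apply it to hypo-elliptic diffusions. Like the original argument,
their Theorem 3.3 truncates to events on which the weights are bounded, takes a
double limit and concludes by Scheff\'e's lemma. That the truncation loses no
mass is one of the conditions to be checked. \citet{PMV} treat infinite-dimensional
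equations with additive noise, assuming that $\rho/\tilde\rho\to1$ uniformly as
$t\uparrow T$.

There are more direct routes in other settings. If the noise is additive and the
nonlinear part of the drift is bounded and lies in the range of $\si$, one can
apply Girsanov's theorem relative to the linear model on all of $[0,T]$; see
\citet{DH} and, for conditioning on a ray, \citet{vdM}. For elliptic equations,
\citet{RA} construct different proposals, whose weights are bounded. Neither
kind of structure is assumed in the theorem considered here.

\subsection{Review of the proof in \citet{BMS}}\label{sec:review}
That proof has two parts. The first finds the almost sure rate at which
$X^\circ$ approaches the set $\{y\colon Ly=v\}$. It combines a quadratic Lyapunov
function $V$, a sequence of exponential martingale inequalities, the
Borel--Cantelli lemma and a nonlinear Gronwall inequality. The second part stops
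the process when it exceeds $k$ times this rate, bounds the stopped weights, and
shows that the discarded mass vanishes as $t\uparrow T$ and then $k\to\infty$.
This step uses the assumption $p\le C\tilde p$ on the transition densities of $X$
and of the linear model. Scheff\'e's lemma then gives convergence of $\Psi_t$ in
$L^1$, and the same assumption is used again to identify the limit.

\subsection{Approach}
We show that the weights are dominated near $T$ by one integrable random
variable. Up to a function of time, $V$ equals $-2\log\tilde\rho$. Hence It\^o's
formula bounds $V$ in terms of $\int|\G|$ and the supremum of a supermartingale.
Conversely, $|\G|\le\kappa(t)(1+V)$ with $\kappa$ integrable. On a short final
interval the integral of $\kappa$ is small, and the two bounds combine into a
linear inequality for $\int|\G|$. Solving it gives the majorant. The limit is
then identified by Fatou's lemma and a comparison of total masses.

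Several ingredients are borrowed. The function $V$ and the exponential
martingale inequality are used by \citet{BMS}, who follow \citet{Mao}. A maximal
inequality on the whole interval up to $T$ appears in Proposition 3.5 of
\citet{CMS}. The same paper views $\Psi$ as part of an exponential change of
measure in the sense of \citet{PR}, as we do. Lemma \ref{lem:delta} below is a
variant of Lemma 7 of \citet{SMZ}. What we add is the majorant, and the way it is
used to avoid truncation and density bounds.

\subsection{A toy problem}\label{sec:toy}
The bound $p\le C\tilde p$ fails in very simple cases. Take $d=1$, $L=1$, $\si=1$
and $b(t,x)=\tanh x$, and let the linear model be Brownian motion. Then $X$ is
the $h$-transform of Brownian motion by $\e^{-t/2}\cosh x$, so that
\[
\frac{p(s,x;t,y)}{\tilde p(s,x;t,y)}=\e^{-(t-s)/2}\,\frac{\cosh y}{\cosh x}.
\]
This is unbounded in $y$. In particular, Lemma 2.16 of \citet{BMS}, which
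asserts $p\le C\tilde p$ for such bounded changes of drift, does not hold as
stated. Theorem \ref{thm:main} below applies to this example, with $\Delta=1$.

\subsection{Outline}
Section \ref{sec:results} contains the assumptions and results. The majorant is
constructed in Section \ref{sec:endpoint}, and \eqref{eq:main} is deduced in
Section \ref{sec:ac}. Section \ref{sec:discussion} comments on the hypotheses.
The standard change of measure before time $T$ is derived in the Appendix. No
result from the papers above is used in the proofs.

\subsection{Frequently used notation}
For a matrix $A$, we write $A'$, $|A|$ and $\|A\|$ for its transpose, determinant
and spectral norm. The symbol $\lesssim$ means inequality up to a deterministic
constant that does not depend on $t$ or $x$. Gradients are taken in $x$. The laws
of $X^\star$ and $X^\circ$ on $C([0,t],\RR^d)$ are $\PP^\star_t$ and
$\PP^\circ_t$, and $(\F_t)$ is the underlying filtration. The space-time
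generator of $X$ is
\[
\K=\partial_t+b'\nabla+\tfrac12\tr(a\nabla^2).
\]
Finally, $\nu$ is $(d-m)$-dimensional Lebesgue measure on $\{y\colon Ly=v\}$. If
$m=d$ it is a unit point mass.

\section{Main results}\label{sec:results}

Assumptions \ref{ass:lip}, \ref{ass:p} and \ref{ass:control} are in force
throughout. They are contained in the standing assumptions of \citet{BMS}.

\begin{ass}\label{ass:lip}
The coefficients $b$ and $\si$ are Lipschitz on $[0,T]\times\RR^d$.
\end{ass}

\begin{ass}\label{ass:p}
The process $X$ has transition densities $p(s,x;t,y)$, which for fixed $(s,x)$ are
continuous in $(t,y)\in(s,T]\times\RR^d$. The function
\[
\rho(t,x)=\int p(t,x;T,y)\,\nu(\mathrm{d}y)
\]
is smooth and strictly positive on $[0,T)\times\RR^d$.
\end{ass}

As in \citet{BMS}, transition densities are understood to satisfy the
Chapman--Kolmogorov equations. The conditioned process $X^\star$ is the solution
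on $[0,T)$ of \eqref{eq:sde} with $b$ replaced by $b+a\nabla\log\rho$.

\subsection{Definition of guided proposals}
Let $\tilde B$, $\tilde\beta$ and $\tilde\si$ be bounded measurable functions of
time. The auxiliary process solves
\[
\dd\tilde X_t=\tilde b(t,\tilde X_t)\dd t+\tilde\si(t)\dd W_t,
\qquad \tilde b(t,x)=\tilde B(t)x+\tilde\beta(t).
\]
Put $\tilde a=\tilde\si\tilde\si'$, and let $\Phi(t,s)$ solve
$\partial_t\Phi(t,s)=\tilde B(t)\Phi(t,s)$ with $\Phi(s,s)=I$.

\begin{ass}\label{ass:control}
For every $t<T$, the matrix $\int_t^T\Phi(T,s)\tilde a(s)\Phi(T,s)'\dd s$ is
invertible.
\end{ass}

Thus $\tilde X_T$ given $\tilde X_t=x$ has a Gaussian density
$\tilde p(t,x;T,\cdot)$, and we let $\tilde\rho(t,x)$ be its integral with respect
to $\nu$. The vector $L\tilde X_T$ has conditional mean $\mu(t)+L(t)x$ and
covariance $M(t)^{-1}$, where
\[
L(t)=L\Phi(T,t),\quad
\mu(t)=\int_t^TL(s)\tilde\beta(s)\dd s,\quad
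M(t)^{-1}=\int_t^TL(s)\tilde a(s)L(s)'\dd s.
\]
Hence, with $z(t,x)=v-\mu(t)-L(t)x$ and $c_0=(2\pi)^{-m/2}|LL'|^{1/2}$,
\begin{equation}\label{eq:gauss}
\tilde\rho(t,x)=c_0\,|M(t)|^{1/2}\,\e^{-V(t,x)/2},\qquad
V(t,x)=z(t,x)'M(t)z(t,x).
\end{equation}
Set $\tilde r=\nabla\log\tilde\rho=L(t)'M(t)z$ and $\tilde H=L(t)'M(t)L(t)$. The
guided proposal is the solution on $[0,T)$ of
\[
\dd X^\circ_t=(b+a\tilde r)(t,X^\circ_t)\dd t+\si(t,X^\circ_t)\dd W_t,
\qquad X^\circ_0=x_0 .
\]
The statement \eqref{eq:main} presupposes that $X^\circ$ does not explode before
$T$, and this is part of our setting too. It is automatic if $\si$ is bounded,
because the drift then grows linearly on each $[0,t]$ with $t<T$. The existence
of a limit at $T$ will be proved. The weight $\Psi_t$ is defined as in
\eqref{eq:main}, with
\[
\G=(b-\tilde b)'\tilde r
-\tfrac12\tr\big([a-\tilde a][\tilde H-\tilde r\tilde r']\big).
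\]

\subsection{Behaviour of the weights and the proposal near the endpoint}
The next condition is Assumption 2.7 of \citet{BMS}, who verify it for a range of
hypo-elliptic models in their Section 3.

\begin{ass}\label{ass:key}
There are invertible diagonal $m\times m$ matrices $\Delta(t)$, a time
$t_0\in[0,T)$, an $\alpha\in(0,1]$ and positive constants
$\underline c,\overline c,c_1,c_2,c_3$ such that $\LD(t)=\Delta(t)L(t)$ and
$\MD(t)=\Delta(t)^{-1}M(t)\Delta(t)^{-1}$ satisfy, on $[t_0,T)\times\RR^d$,
\begin{gather*}
\frac{\underline c}{T-t}\le\lambda_{\min}(\MD)\le\lambda_{\max}(\MD)
\le\frac{\overline c}{T-t},\qquad
\|\LD(b-\tilde b)\|\le c_1,\\
\tr(\LD\,a\,\LD')\le c_2,\qquad
\|\LD(a-\tilde a)\LD'\|\le c_3(T-t)^\alpha .
\end{gather*}
\end{ass}

\begin{prop}\label{prop:end}
Suppose Assumption \ref{ass:key} holds.
\begin{enumerate}
\item[(i)] Almost surely $\int_0^T|\G(t,X^\circ_t)|\dd t<\infty$, and for some
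$t_1<T$,
\[
\EE\sup_{t_1\le t\le T}\Psi_t(X^\circ)<\infty .
\]
\item[(ii)] Almost surely $X^\circ_T=\lim_{t\uparrow T}X^\circ_t$ exists and
$LX^\circ_T=v$.
\end{enumerate}
\end{prop}

\subsection{Absolute continuity}

\begin{thm}\label{thm:main}
Under Assumption \ref{ass:key}, both $X^\star$ and $X^\circ$ extend continuously
to $[0,T]$, their laws are equivalent, and
\[
\frac{\dd\PP^\star_T}{\dd\PP^\circ_T}(X^\circ)
=\frac{\tilde\rho(0,x_0)}{\rho(0,x_0)}\,\Psi_T(X^\circ).
\]
\end{thm}

\begin{rem}
This contains Theorem 2.14 of \citet{BMS}, which has the two further hypotheses
$p\le C\tilde p$ and $|\Delta(t)|\lesssim(T-t)^{-\delta}$ for some $\delta>0$.
\end{rem}

\section{Proof of Proposition \ref{prop:end}}\label{sec:endpoint}

\subsection{Identities before the endpoint}
From the definitions, for almost every $t$,
\[
\partial_tz=L(t)\tilde b,\qquad
\partial_tM=ML(t)\tilde aL(t)'M,\qquad
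\partial_t\log|M|=\tr(\tilde a\tilde H).
\]
Therefore $\partial_t\log\tilde\rho
=-\tilde b'\tilde r+\frac12\tr(\tilde a[\tilde H-\tilde r\tilde r'])$. Since
$\nabla\tilde\rho=\tilde r\tilde\rho$ and
$\nabla^2\tilde\rho=(\tilde r\tilde r'-\tilde H)\tilde\rho$, we get
\begin{equation}\label{eq:K}
\K\tilde\rho=\G\tilde\rho,\qquad\text{equivalently}\qquad
\K\log\tilde\rho=\G-\tfrac12\|\si'\tilde r\|^2 .
\end{equation}
It\^o's formula applies to $\log\tilde\rho$ on $[0,T)$, since it is a smooth
function of $x$ and of the locally Lipschitz functions $L(t)$, $\mu(t)$, $M(t)$.
For $t<T$ and any measurable functional $g\ge0$ of the path on $[0,t]$,
Girsanov's theorem gives (see Appendix \ref{app})
\begin{align}
\tilde\rho(0,x_0)\,\EE[g(X^\circ)\Psi_t(X^\circ)]
&=\EE[g(X)\tilde\rho(t,X_t)],\label{eq:circ}\\
\rho(0,x_0)\,\EE[g(X^\star)]&=\EE[g(X)\rho(t,X_t)].\label{eq:star}
\end{align}

\subsection{Two deterministic bounds}

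\begin{lem}\label{lem:bounds}
There is a constant $K$ such that, on $[t_0,T)\times\RR^d$,
\[
|\G|\le\kappa(t)(1+V)\qquad\text{and}\qquad
\tr(\tilde a\tilde H)\le\frac{K}{T-t},
\]
where $\kappa(t)=K(T-t)^{\gamma-1}$ and $\gamma=\min(\alpha,1/2)$.
\end{lem}

\begin{proof}
Let $w=\MD\Delta z$ and $D=\LD(a-\tilde a)\LD'$. Then $\tilde r=\LD'w$ and
$\tilde H=\LD'\MD\LD$. Also $V=w'\MD^{-1}w$, so that
$\|w\|^2\le\overline c\,V/(T-t)$. Hence
\begin{align*}
|\G|&=\big|w'\LD(b-\tilde b)-\tfrac12\tr(D\MD)+\tfrac12w'Dw\big|\\
&\le c_1\overline c^{1/2}(T-t)^{-1/2}\sqrt V
+\tfrac12c_3\overline c\,(T-t)^{\alpha-1}(m+V),
\end{align*}
which gives the first bound. For the second,
\[
\tr(\tilde a\tilde H)\le\lambda_{\max}(\MD)\tr(\LD\tilde a\LD')
\le\frac{\overline c\,(c_2+mc_3T^\alpha)}{T-t}.\qedhere
\]
\end{proof}

\subsection{Proof of part (i)}
Choose $t_1\in[t_0,T)$ such that $\int_{t_1}^T\kappa(t)\dd t\le1/10$. For
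$t\in[t_1,T)$ write $V_t=V(t,X^\circ_t)$, $U_t=(\si'\tilde r)(t,X^\circ_t)$ and
\[
A_t=\int_{t_1}^t|\G(s,X^\circ_s)|\dd s,\qquad
N_t=\int_{t_1}^tU_s'\dd W_s,\qquad
[N]_t=\int_{t_1}^t\|U_s\|^2\dd s .
\]
The space-time generator of $X^\circ$ is $\K+(a\tilde r)'\nabla$. By \eqref{eq:K}
and It\^o's formula,
\[
\dd\log\tilde\rho(t,X^\circ_t)=\G(t,X^\circ_t)\dd t+\tfrac12\dd[N]_t+\dd N_t .
\]
In view of \eqref{eq:gauss}, this says that
\[
V_t+[N]_t=V_{t_1}+\log\frac{|M(t)|}{|M(t_1)|}
-2\int_{t_1}^t\G(s,X^\circ_s)\dd s-2N_t .
\]
By Lemma \ref{lem:bounds} the logarithm is at most
$\ell(t)=K\log\frac{T-t_1}{T-t}$. Thus
\begin{equation}\label{eq:V}
V_t+\tfrac12[N]_t\le V_{t_1}+\xi+\ell(t)+2A_t,\qquad
\xi=\sup_{t_1\le s<T}\big(-2N_s-\tfrac12[N]_s\big)\ge0.
\end{equation}
Now $\e^{\xi/4}$ is the supremum of $\exp(-\frac12N-\frac18[N])$, a positive local
martingale that equals $1$ at $t_1$. The maximal inequality for nonnegative
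supermartingales gives $\PP(\xi>y\mid\F_{t_1})\le\e^{-y/4}$ for $y\ge0$. So $\xi$
is finite almost surely, and
\begin{equation}\label{eq:xi}
\EE[\e^{\xi/8}\mid\F_{t_1}]\le2 .
\end{equation}

Insert \eqref{eq:V} into the bound $|\G|\le\kappa(1+V)$ and integrate. Because $A$
is nondecreasing,
\[
A_t\le C+\tfrac1{10}\big(V_{t_1}+\xi+2A_t\big),\qquad
C=\int_{t_1}^T\kappa(s)(1+\ell(s))\dd s<\infty .
\]
For $t<T$ the variable $A_t$ is finite, so we can solve for it. Letting
$t\uparrow T$ yields
\begin{equation}\label{eq:A}
A_T\le2C+\tfrac18(V_{t_1}+\xi)<\infty .
\end{equation}
This proves the first claim, as $\G(t,X^\circ_t)$ is bounded on $[0,t_1]$ along
each path. By \eqref{eq:A}, \eqref{eq:xi} and \eqref{eq:circ},
\begin{align*}
\EE\sup_{t_1\le t\le T}\Psi_t(X^\circ)
&\le2\e^{2C}\,\EE\big[\Psi_{t_1}(X^\circ)\,\e^{V_{t_1}/8}\big]\\
&=\frac{2\e^{2C}}{\tilde\rho(0,x_0)}\,
\EE\big[\tilde\rho(t_1,X_{t_1})\,\e^{V(t_1,X_{t_1})/8}\big].
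\end{align*}
By \eqref{eq:gauss}, the variable in the last expectation is at most
$c_0|M(t_1)|^{1/2}$. \qed

\subsection{Proof of part (ii)}
By \eqref{eq:V} and \eqref{eq:A}, almost surely
\begin{equation}\label{eq:log}
V_t+\tfrac12[N]_t\le K\log\frac1{T-t}+O(1)\qquad\text{as }t\uparrow T .
\end{equation}
By the Cauchy--Schwarz inequality, the integral of $\|U_t\|$ over
$[T-2^{-n},T-2^{-n-1}]$ is then $O(\sqrt{n2^{-n}})$. Hence
$\int_{t_1}^T\|U_t\|\dd t<\infty$.

We have $\dd X^\circ_t=(b+\si U_t)\dd t+\si\dd W_t$, where
$\|b\|+\|\si\|\lesssim1+\|x\|$. In It\^o's formula for
$\log(1+\|X^\circ_t\|^2)$, the drift is therefore $\lesssim1+\|U_t\|$ and the
integrand of the stochastic integral is bounded. So almost every path of
$X^\circ$ is bounded on $[0,T)$. It follows that $b+\si U_t$ is integrable and
$\si$ is square integrable along the path up to $T$, and so $X^\circ_t$ converges
almost surely. Finally,
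\[
\|z(t,X^\circ_t)\|^2\le\|M(t)^{-1}\|\,V_t\lesssim(T-t)V_t\to0,
\]
which gives $LX^\circ_T=v$. \qed

\section{Absolute continuity up to the endpoint}\label{sec:ac}

\subsection{Proof of Theorem \ref{thm:main}}
By Proposition \ref{prop:end}, $\PP^\circ_T$ is well defined, and so is the
measure
\[
\dd\QQ=\frac{\tilde\rho(0,x_0)}{\rho(0,x_0)}\,\Psi_T\dd\PP^\circ_T
\]
on $C([0,T],\RR^d)$. It is equivalent to $\PP^\circ_T$ because
$0<\Psi_T<\infty$ almost surely. To identify $\QQ$, we use that
$\tilde\rho(t,y)\dd y$ concentrates to $\nu$. Precisely, for $s<T$, $x\in\RR^d$
and continuous $f\colon\RR^d\to[0,1]$ with compact support, Lemma \ref{lem:delta}
below gives
\begin{equation}\label{eq:delta}
\lim_{t\uparrow T}\int f(y)\,p(s,x;t,y)\,\tilde\rho(t,y)\dd y
=\int f(y)\,p(s,x;T,y)\,\nu(\mathrm{d}y).
\end{equation}
As $f\uparrow1$, the right-hand side increases to $\rho(s,x)$.

First take $g(X)=f(X_t)$ in \eqref{eq:circ} and let $t\uparrow T$. On the left we
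use Proposition \ref{prop:end} and dominated convergence, and on the right
\eqref{eq:delta}. The result is
\[
\tilde\rho(0,x_0)\,\EE[f(X^\circ_T)\Psi_T(X^\circ)]
=\int f(y)\,p(0,x_0;T,y)\,\nu(\mathrm{d}y).
\]
Letting $f\uparrow1$ shows that $\QQ$ is a probability measure.

Next fix $s<T$ and a measurable functional $g$ of the path on $[0,s]$, with
$0\le g\le1$. Dominated convergence, \eqref{eq:circ} and the Markov property give
\[
\rho(0,x_0)\int g\dd\QQ
=\lim_{t\uparrow T}\EE\left[g(X)\int p(s,X_s;t,y)\,\tilde\rho(t,y)\dd y\right].
\]
By \eqref{eq:delta}, the lower limit of the inner integral is at least
$\rho(s,X_s)$. Fatou's lemma and \eqref{eq:star} now imply
$\int g\dd\QQ\ge\EE[g(X^\star)]$. The same holds for $1-g$, and $\QQ$ has mass
one, so equality holds.

Thus $\QQ$ induces the law $\PP^\star_s$ on $[0,s]$ for every $s<T$, and hence the
law of $X^\star$ on $[0,T)$. In particular $X^\star$ almost surely has a limit at
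$T$. The coordinates at times $t<T$ generate the Borel $\si$-algebra of
$C([0,T],\RR^d)$, so $\PP^\star_T=\QQ$. \qed

\begin{lem}\label{lem:delta}
Let $t_2<T$, and let $F$ be continuous with compact support on
$[t_2,T]\times\RR^d$. Then
\[
\lim_{t\uparrow T}\int F(t,y)\,\tilde\rho(t,y)\dd y
=\int F(T,y)\,\nu(\mathrm{d}y).
\]
\end{lem}

\begin{proof}
Given $\tilde X_t=y$ we have $\tilde X_T=\Phi(T,t)y+\zeta_t$. The Gaussian vector
$\zeta_t$ does not depend on $y$ and tends to $0$ in probability as $t\uparrow T$.
So $\tilde p(t,y;T,w)$ is the density of $\zeta_t$ at $w-\Phi(T,t)y$. By Fubini's
theorem and a linear change of variables,
\[
\int F(t,y)\,\tilde\rho(t,y)\dd y=\EE\,J(t,\zeta_t),\quad
J(t,\zeta)=|\Phi(t,T)|\int F\big(t,\Phi(t,T)(w-\zeta)\big)\,\nu(\mathrm{d}w).
\]
The last integrand is bounded and continuous, and it vanishes unless $w$ lies in
a ball of fixed radius around $\zeta$. Such balls have uniformly bounded
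$\nu$-measure. Hence $J$ is bounded and continuous on $[t_2,T]\times\RR^d$, and
$\EE\,J(t,\zeta_t)\to J(T,0)$.
\end{proof}

\section{Discussion}\label{sec:discussion}

\subsection{The rate of convergence to the endpoint}
In the proof reviewed in Section \ref{sec:review}, the rate has to be established
first. Here it is a by-product. Since $\|\Delta z\|^2\le(T-t)V/\underline c$, the
bound \eqref{eq:log} gives
\[
\limsup_{t\uparrow T}
\frac{\|\Delta(t)z(t,X^\circ_t)\|}{\sqrt{(T-t)\log(1/(T-t))}}
\le\sqrt{K/\underline c}\qquad\text{almost surely},
\]
which is Proposition 2.8 of \citet{BMS}. This is our only use of the lower
eigenvalue bound in Assumption \ref{ass:key}.

\subsection{The role of the matching conditions}
Assumption \ref{ass:key} enters the proof of Theorem \ref{thm:main} only through
Lemma \ref{lem:bounds}. The theorem therefore holds whenever the two inequalities
of that lemma do, and these involve no scaling matrix. The first of them does
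require $a$ to match $\tilde a$ uniformly in $x$ as $t\uparrow T$. The case where
the diffusivities match only on $\{y\colon Ly=v\}$ lies outside the theorem of
\citet{BMS}, and we make no claim about it; see \citet{SMZ} and \citet{CMS} for
results with state-dependent diffusivity.

\appendix
\section{Change of measure before the endpoint}\label{app}

We prove \eqref{eq:circ} and \eqref{eq:star}. Let $h$ be $\tilde\rho$ or $\rho$,
and put $u=\si'\nabla\log h$. Let $Y$ solve \eqref{eq:sde} with drift $b+\si u$, up
to its explosion time $\tau$. The coefficients are locally bounded and locally
Lipschitz in $x$, uniformly on $[0,t]$ for $t<T$, so the solution is unique. Set
\[
E_t=\exp\left(\int_0^tu(s,X_s)'\dd W_s-\frac12\int_0^t\|u(s,X_s)\|^2\dd s\right),
\]
and let $\tau_n$ be the exit time of a path from the ball of radius $n$. By
Girsanov's theorem for bounded integrands, under the measure with density
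$E_{t\wedge\tau_n(X)}$ the process $X$ solves the equation for $Y$ up to time
$t\wedge\tau_n(X)$. By uniqueness in law for the stopped equation,
\[
\EE[g(Y)\ind\{\tau_n(Y)>t\}]=\EE[g(X)E_t\ind\{\tau_n(X)>t\}].
\]
Monotone convergence gives
\begin{equation}\label{eq:girsanov}
\EE[g(Y)\ind\{\tau>t\}]=\EE[g(X)E_t].
\end{equation}

For $h=\tilde\rho$ we have $Y=X^\circ$. It\^o's formula and \eqref{eq:K} show that
$\tilde\rho(t,X_t)=\tilde\rho(0,x_0)\Psi_t(X)E_t$. Applying \eqref{eq:girsanov} to
$g\Psi_t$ yields \eqref{eq:circ}.

For $h=\rho$ we have $Y=X^\star$. By the Chapman--Kolmogorov equations
$\rho(t,X_t)$ is a martingale on $[0,T)$, so It\^o's formula gives
$\rho(t,X_t)=\rho(0,x_0)E_t$. Taking $g=1$ in \eqref{eq:girsanov} shows that
$X^\star$ does not explode before $T$, and \eqref{eq:star} follows.

\end{document}
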